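\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Commitment-Free Preferences in Finite Evidence Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent I characterise the preferences under which a principal gains nothing from commitment, whatever the prior and the structure of hard evidence. There is one agent, there are finitely many states and actions, and both players' payoffs may depend on the state. Under a generic assumption that rules out costless rewards, two conditions are jointly necessary and sufficient. One restricts the decisions that give the agent more than his full-information payoff. The other requires ordinal agreement below that payoff. They hold on an open set of preferences, so simple type dependence is not needed. Under the same assumption, I also give a necessary and sufficient condition for stochastic evidence.
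\end{abstract}

\section{Introduction}

A principal who responds to hard evidence can often do as well without commitment as with it. \citet{GR04,GR06} discovered this for binary decisions. \citet{Sher}, \citet{HKP} and \citet{BDL19,BDL23} extended it to other classes of preferences. Much of the appeal of these results is that they can be applied without knowing the prior or the details of what the agent can prove. But their conditions are only sufficient. \citet{Hancart} traces such results to the continuity of the principal's value function at the optimal mechanism, and gives an example just outside the known classes in which commitment is valuable. This paper locates the boundary.

The setting is as follows. There is a finite set of states $\Theta$ and a finite set of actions $A$. In state $\theta$, action $a$ gives $u_\theta(a)$ to the agent (he) and $v_\theta(a)$ to the principal (she). Both maximise expected utility over the set $X$ of lotteries on $A$.

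An \emph{evidence problem} consists of a finite set of messages $M$ and a weight $p_t\ge0$ for each type $t=(\theta,E)$, where $\emptyset\ne E\subseteq M$ is the set of messages this type can send. The weights are the prior, which I do not normalise. A mechanism is some $\alpha\in X^M$. A strategy $\sigma$ gives each type a distribution $\sigma_t$ on $E$. It is a best reply to $\alpha$ if each type uses only messages that maximise $u_\theta(\alpha_m)$ on $E$. Let
\[
v(\alpha,\sigma)=\sum_{t=(\theta,E)}p_t\sum_{m\in E}\sigma_t(m)v_\theta(\alpha_m).
\]
Let $V(\alpha)$ be the maximum of $v(\alpha,\sigma)$ over best replies $\sigma$, and let $V^*=\max_\alpha V(\alpha)$. An \emph{optimal equilibrium} is a pair $(\alpha,\sigma)$ of mutual best replies with $v(\alpha,\sigma)=V^*$. Preferences $(u,v)$ are \emph{commitment-free} if every evidence problem has an optimal equilibrium.

Theorem \ref{main} characterises commitment-free preferences. Its only assumption, which holds for almost every $v$, is that the principal cannot change the agent's payoff by switching between undominated lotteries that are equivalent for her in every state. Say that a lottery overpays the agent if it gives him more than he could get from a fully informed principal. The first condition says that a best reply to a belief must remain optimal if the overpaid types could be bought off separately. The second says that the two players must never disagree about certain lotteries that do not overpay. For generic preferences it is enough to check the second condition on undominated pure actions.

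Theorem \ref{stoch} gives the corresponding characterisation for stochastic evidence. It is a converse to the result of \citet{BDL23} for semi-aligned preferences: on undominated actions, the two payoffs must be affinely related in every state.

I then draw consequences for deterministic evidence. For generic commitment-free preferences, randomisation has no value either. When the agent always wants a higher action and the principal is strictly single-peaked, the characterisation reduces to a comparison of risk attitudes. In that case it suffices to test the two-type evidence structure of Hancart's example, and the comparison holds on an open set of preferences.

The definition of commitment-free preferences ranges over all evidence structures, as in \citet{GR06} and \citet{Sher}. Cheap talk can be included in $M$, so the conditions remain sufficient if one considers only normal evidence with unrestricted cheap talk. For that smaller class I prove necessity only in the single-peaked case.

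\section{Results}

I identify lotteries that give both players the same payoffs in every state. Then $X$ is a polytope whose vertices are actions. Let $X(a)$ be the smallest face of $X$ containing the lottery $a$. For $\mu\in\mathbb R^\Theta$, write
\[
v_\mu=\sum_\theta\mu_\theta v_\theta,\qquad h(\mu)=\max_Xv_\mu,\qquad Q(\mu)=\argmax_Xv_\mu .
\]
A face is \emph{admissible} if it equals $Q(\mu)$ for some $\mu\gg0$. A lottery is admissible if it lies in an admissible face. The set $R$ of admissible lotteries is a finite union of faces, so it is closed.

\begin{assumption}\label{nofree}
Two admissible lotteries that give the principal the same payoff in every state also give the agent the same payoff in every state.
\end{assumption}

This holds for almost every $v$, whatever $u$ is, because generically the actions in any $Q(\mu)$, $\mu\ne 0$, have affinely independent vectors $(v_\theta(a))_\theta$. It also holds whenever each $u_\theta$ is an affine function of that vector. Under Assumption \ref{nofree}, the map $a\mapsto(v_\theta(a))_\theta$ is one-to-one on $R$. Every affine function on an admissible face therefore equals some $v_d$ plus a constant. Since $Q(\mu+\epsilon d)=\argmax_{Q(\mu)}v_d$ for small $\epsilon>0$, every face of an admissible face is admissible.

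The full-information payoffs are
\[
\bar v_\theta=\max_Xv_\theta,\qquad x_\theta=\max\{u_\theta(a):v_\theta(a)=\bar v_\theta\}.
\]
A lottery $a$ \emph{overpays} $\theta$ if $u_\theta(a)>x_\theta$. Let $O(a)$ be the set of states it overpays. Define
\[
w_\theta(a)=\max\{v_\theta(b):b\in X,\ u_\theta(b)\ge u_\theta(a)\},\qquad z_\theta=w_\theta-v_\theta\ge0 .
\]
Thus $z_\theta(a)$ is what an informed principal gains by replacing $a$ with the best lottery that the agent would accept instead. The function $w_\theta$ is a concave, piecewise linear function of $u_\theta$. It equals $\bar v_\theta$ up to $x_\theta$ and is strictly decreasing afterwards.

The \emph{frontier condition} is
\begin{equation}\tag{F}\label{F}
v_\mu(b)+\sum_{\theta\in O(a)}\mu_\theta z_\theta(b)\le v_\mu(a)
\quad\text{for all }\mu\gg0,\ a\in Q(\mu),\ b\in X .
\end{equation}

The second condition concerns lotteries whose probabilities are determined by the indifferences of overpaid types. Call a finite set $Z\subseteq R$ \emph{rigid} if the identity is the only map $\phi:Z\to X$ such that $\phi(a)\in X(a)$ for all $a\in Z$ and
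\[
u_\theta(\phi(a))=u_\theta(\phi(b))\quad\text{whenever}\quad u_\theta(a)=u_\theta(b)>x_\theta .
\]
A lottery is \emph{pinned} if it belongs to a rigid set. In particular, every admissible vertex is pinned. The \emph{agreement condition} is
\begin{equation}\tag{A}\label{A}
u_\theta(a)<u_\theta(b)\le x_\theta\ \Longrightarrow\ v_\theta(a)\le v_\theta(b)
\quad\text{for all }\theta\text{ and all pinned }a,b .
\end{equation}

\begin{theorem}\label{main}
Under Assumption \ref{nofree}, preferences are commitment-free if and only if \eqref{F} and \eqref{A} hold. In that case every evidence problem has an optimal equilibrium that is sequential.
\end{theorem}

Neither condition mentions priors or evidence. Assumption \ref{nofree} is maintained throughout the proof.

\subsection{Sufficiency}

The function $V$ may be discontinuous. Guided by the role of continuity in \citet{Hancart} and \citet{Lipnowski}, I bound it by a continuous function and show that an equilibrium attains the maximum of the bound. For $t=(\theta,E)$, let
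\[
W_t(\alpha)=\min\Big\{\max_{m\in E}v_\theta(\alpha_m),\ \min_{m\in E}w_\theta(\alpha_m)\Big\},\qquad W=\sum_tp_tW_t .
\]
If $m$ is a best reply for $t$, the definition of $w_\theta$ gives $v_\theta(\alpha_m)\le W_t(\alpha)$. Hence $V\le W$.

\begin{lemma}\label{face}
Suppose \eqref{F} holds and an admissible face $Q$ contains a lottery that overpays $\theta$. Then $z_\theta=0$ and $u_\theta\ge x_\theta$ on $Q$, and every point in the relative interior of $Q$ overpays $\theta$.
\end{lemma}

\begin{proof}
Taking $b\in Q=Q(\mu)$ in \eqref{F} gives $z_\theta(b)=0$. If a relative interior point did not overpay $\theta$, then $v_\theta$ would attain its maximum $\bar v_\theta$ there. It would then be constant on $Q$, and no point of $Q$ would overpay. The inequality $u_\theta\ge x_\theta$ follows by continuity.
\end{proof}

The auxiliary game in the next proof is in the spirit of the truth-leaning perturbation of \citet{HKP}.

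\begin{lemma}\label{aux}
Suppose \eqref{F} holds and $p\gg0$. Let $\beta\in X^M$, and for each $t=(\theta,E)$ let $g(t)\in E$ satisfy $v_\theta(\beta_{g(t)})\ge W_t(\beta)$. Then there are $\alpha\in R^M$ and $\sigma$ such that $\alpha$ is a best reply to $\sigma$, each type uses only $g(t)$ and best replies to $\alpha$, and
\[
W(\beta)\le v(\alpha,\sigma)\le W(\alpha).
\]
\end{lemma}

\begin{proof}
Fix $\eta>0$ and consider the following finite game, in which each type is a separate player. Type $t$ can \emph{stay}, which sends $g(t)$ and pays him $x_\theta+\eta$. He can instead \emph{go} to any $m\in E$, which sends $m$ and pays him $u_\theta(\alpha_m)$. The principal's payoff is unchanged.

Take a Nash equilibrium, with mechanism $\alpha$ and induced message strategy $\sigma$. Let $\mu^m_\theta$ be the total weight of state $\theta$ at message $m$, and let $\kappa^m_\theta\le\mu^m_\theta$ be the part that goes there. The types $(\theta,\{m\})$ ensure that $\mu^m\gg0$, so $\alpha_m\in Q(\mu^m)\subseteq R$. Also, $\kappa^m_\theta>0$ only if $\theta\in O(\alpha_m)$. By \eqref{F},
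\[
v_{\mu^m}(\alpha_m)\ge v_{\mu^m}(\beta_m)+\sum_\theta\kappa^m_\theta z_\theta(\beta_m).
\]
The right side counts $v_\theta(\beta_m)$ for types who stay and $w_\theta(\beta_m)$ for types who go. Each is at least $W_t(\beta)$. Summing over $m$ gives $v(\alpha,\sigma)\ge W(\beta)$.

Now let $\eta\to0$ along a sequence on which the equilibria converge. The limit keeps this inequality, the principal's optimality and $\alpha\in R^M$. If $t$ goes to $m$ with positive probability in the limit, then $m$ is a best reply, and $z_\theta(\alpha_m)=0$ by Lemma \ref{face} and continuity. So $v_\theta(\alpha_m)=W_t(\alpha)$. If $t$ stays with positive probability, no message in $E$ overpays him. Then $W_t(\alpha)=\max_{m\in E}v_\theta(\alpha_m)\ge v_\theta(\alpha_{g(t)})$. Hence $v(\alpha,\sigma)\le W(\alpha)$.
\end{proof}

\begin{proof}[Proof of sufficiency]
Fix $M$. The agent's best replies do not depend on $p$, so $V^*$ is continuous in $p$. A limit of optimal equilibria is therefore an optimal equilibrium for the limiting weights, and it is enough to treat a dense set of weights. The function $p\mapsto\max_\alpha\sum_tp_tW_t(\alpha)$ is convex. I take a point $p\gg0$ at which it is differentiable.

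\emph{Step 1: $W$ has a unique maximiser $\alpha$, and $\alpha\in R^M$.} For every maximiser $\beta$, the vector $(W_t(\beta))_t$ is a subgradient at $p$, and so equals the gradient. For $t=(\theta,\{m\})$ we have $W_t(\beta)=v_\theta(\beta_m)$. All maximisers therefore share the numbers $v_\theta(\beta_m)$. Apply Lemma \ref{aux} to a maximiser $\beta$, with $g(t)$ maximising $v_\theta(\beta_m)$ on $E$. This shows that some maximiser lies in $R^M$. Admissibility depends only on the principal's payoffs, so all maximisers do. By Assumption \ref{nofree} they coincide.

\emph{Step 2: the set $Z=\{\alpha_m:m\in M\}$ is rigid.} Call $t=(\theta,E)$ overpaid if $\alpha_m$ overpays $\theta$ for some $m\in E$. For an overpaid type, let $g(t)$ be a best reply. For any other type, let $g(t)$ maximise $v_\theta(\alpha_m)$ on $E$. Using Lemma \ref{face} in the first case, we have
\begin{equation}\label{tight}
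W_t(\alpha)=v_\theta(\alpha_{g(t)}).
\end{equation}
Let $\phi$ satisfy the requirements in the definition of rigidity, and put $\alpha^\epsilon_m=\alpha_m+\epsilon(\phi(\alpha_m)-\alpha_m)$. For small $\epsilon$ of either sign, $\alpha^\epsilon_m\in X(\alpha_m)$.

If $t$ is overpaid, ties among his best replies are preserved, so $g(t)$ is still a best reply to $\alpha^\epsilon$. If $t$ is not overpaid, Lemma \ref{face} shows that no lottery in $X(\alpha_m)$, $m\in E$, overpays him. In both cases $W_t(\alpha^\epsilon)\ge v_\theta(\alpha^\epsilon_{g(t)})$. So $W(\alpha^\epsilon)$ is bounded below by an affine function of $\epsilon$ that equals $W(\alpha)$ at zero. For one sign of $\epsilon$, then, $\alpha^\epsilon$ also maximises $W$. By Step 1, $\phi$ is the identity.

\emph{Step 3: the equilibrium.} For each type who is not overpaid, redefine $g(t)$ as the principal's favourite among his best replies. Since every $\alpha_m$ is pinned, \eqref{A} implies that $g(t)$ still maximises $v_\theta(\alpha_m)$ on $E$. So \eqref{tight} holds, and now every $g(t)$ is a best reply. Apply Lemma \ref{aux} with $\beta=\alpha$. The mechanism it produces maximises $W$, so it is $\alpha$. Thus $(\alpha,\sigma)$ is an equilibrium, with payoff $\max W\ge V^*$.

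\emph{Step 4: sequential rationality.} Now let $p$ be arbitrary. For each $t=(\theta,E)$ and $m\in E$, add weight $\epsilon p_t$ to the type $(\theta,\{m\})$. Take an optimal equilibrium $(\alpha^\epsilon,\sigma^\epsilon)$ of the new problem. At each message that some type of positive weight can send, $\alpha^\epsilon_m$ is optimal for the belief proportional to $p_t(\sigma^\epsilon_t(m)+\epsilon)$ on the types who can send $m$. Let $\epsilon\to0$ along a sequence on which strategies and beliefs converge. The completely mixed strategies $(\sigma^\epsilon_t(m)+\epsilon)/(1+\epsilon|E|)$ have the same limit and induce the same limiting beliefs. The limit is a sequential equilibrium with payoff $V^*$.
\end{proof}

\subsection{Necessity}

Call a type \emph{mute} if he has only one message. In a \emph{restricted problem}, each message $m$ is either unrestricted, with $Q_m=X$, or is assigned an admissible face $Q_m$. The principal must choose $\alpha_m\in Q_m$, with or without commitment. At a message of the second kind, mute types may have negative weights.

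\begin{lemma}\label{restrict}
If preferences are commitment-free, every restricted problem has an optimal equilibrium.
\end{lemma}

\begin{proof}
At each message assigned a face $Q_m=Q(\mu^m)$, with $\mu^m\gg0$, add $N\mu^m$ to the weights of the mute types and drop the restriction. For large $N$ this gives an evidence problem. In it, every best reply to every $\sigma$ satisfies $\alpha_m\in Q_m$, because the remaining weights are bounded and $X$ is a polytope. On $\prod_mQ_m$ the payoffs of the two problems differ by a constant. An optimal equilibrium of the new problem is therefore an optimal equilibrium of the restricted one.
\end{proof}

\begin{proof}[Proof that \eqref{F} is necessary]
I use evidence of the kind studied by \citet{Dye}. There is a message $m_0$ with mute weights $\nu$. For each $\theta$ in some set $I$, there is weight $\kappa_\theta>0$ on the type $(\theta,\{m_0,m_\theta\})$, where $m_\theta$ is unrestricted and available to nobody else.

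If $\alpha_{m_0}=b$, each best reply of this type yields the principal at most $w_\theta(b)$, and a suitable $\alpha_{m_\theta}$ attains the bound. Hence
\begin{equation}\label{star}
V^*=\max_{b\in Q_{m_0}}\Big[v_\nu(b)+\sum_{\theta\in I}\kappa_\theta w_\theta(b)\Big].
\end{equation}
In an optimal equilibrium, $b=\alpha_{m_0}$ solves \eqref{star} and each of these types yields exactly $w_\theta(b)$. If $z_\theta(b)>0$, the type must send $m_\theta$ with probability one. The principal then earns $\bar v_\theta$ from him, so $b$ does not overpay $\theta$.

Fix $\mu\gg0$ and $a\in Q=Q(\mu)$. We may assume $O(a)\neq\emptyset$.

\emph{Step 1: $z_\theta=0$ on $Q$ for each $\theta\in O(a)$.} Let $\Lambda$ be the set of $\lambda>0$ such that every maximiser of $\lambda u_\theta-v_\theta$ on $Q$ overpays $\theta$. It contains all large $\lambda$. Given $\lambda\in\Lambda$, take $Q_{m_0}=Q$, $I=\{\theta\}$ and $\kappa_\theta=1$. Choose $\nu$ so that $v_\nu=\lambda u_\theta-v_\theta$ on $Q$, up to a constant. By Lemma \ref{restrict} there is an optimal equilibrium, and its lottery $b$ maximises $\lambda u_\theta+z_\theta$ on $Q$.

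If $z_\theta(b)>0$, only mute types would send $m_0$. Then $b$ would maximise $\lambda u_\theta-v_\theta$ without overpaying $\theta$, contrary to $\lambda\in\Lambda$. So $z_\theta(b)=0$. Passing to the limit at $\lambda^*=\inf\Lambda$, we obtain a maximiser $b^*$ of $\lambda^*u_\theta+z_\theta$ on $Q$ with $z_\theta(b^*)=0$. If $\lambda^*=0$, the step is proved.

Suppose $\lambda^*>0$. Taking limits from below, some maximiser of $\lambda^*u_\theta-v_\theta$ on $Q$ does not overpay $\theta$, and so also maximises $w_\theta$. Since $b^*$ maximises the sum of these two functions, it maximises each. Thus $v_\theta(b^*)=w_\theta(b^*)=\bar v_\theta\ge v_\theta(a)$ and $u_\theta(b^*)\le x_\theta<u_\theta(a)$. But then $\lambda^*u_\theta-v_\theta$ is larger at $a$ than at $b^*$, a contradiction.

\emph{Step 2: from $Q$ to $X$.} For $s\in(0,1]$, take $Q_{m_0}=X$ and $I=O(a)$. Let $\kappa_\theta=s\mu_\theta$ on $I$, $\kappa_\theta=0$ elsewhere, and $\nu=\mu-\kappa$. The value \eqref{star} is
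\[
\Phi(s)=\max_{b\in X}\Big[v_\mu(b)+s\sum_{\theta\in I}\mu_\theta z_\theta(b)\Big]\ge h(\mu).
\]
By Step 1, the sum vanishes on $Q$. It is Lipschitz, while $h(\mu)-v_\mu(b)$ is at least a positive constant times the distance from $b$ to $Q$. So $\Phi(s)=h(\mu)$ for small $s$.

For any $s$, take an optimal equilibrium, with lottery $b$ after $m_0$. If $z_\theta(b)=0$ for all $\theta\in I$, then $\Phi(s)=h(\mu)$. Otherwise some type sends $m_\theta$ with probability one. The principal could respond with $a$ after $m_0$ and a full-information action after every other message. Hence
\[
\Phi(s)\ge h(\mu)+s\gamma,\qquad\text{where }\gamma=\min_{\theta\in I}\mu_\theta(\bar v_\theta-v_\theta(a))>0 .
\]
The function $(\Phi(s)-h(\mu))/s$ is continuous on $(0,1]$, vanishes near zero, and takes no value in $(0,\gamma)$. So $\Phi(1)=h(\mu)$, which is \eqref{F}.
\end{proof}

To obtain \eqref{A}, I first build problems that force the principal to use a given pinned lottery. Call a restricted problem \emph{adversarial} if every best reply to every feasible mechanism minimises the principal's payoff. In such a problem $V(\alpha)=\min_\sigma v(\alpha,\sigma)$, which is continuous.

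\begin{lemma}\label{gadget}
Suppose preferences are commitment-free and $Z$ is rigid.
\begin{enumerate}
\item[(a)] There is an adversarial problem $G_Z$, with messages $a\in Z$ and faces $Q_a=X(a)$, whose only optimal mechanism is $\alpha_a=a$ for all $a\in Z$.
\item[(b)] Lemma \ref{restrict} remains true if, at one message, the principal is required to play a given $b\in Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider each state $\theta$ and pair $\{a,a'\}\subseteq Z$ of distinct lotteries with $u_\theta(a)=u_\theta(a')>x_\theta$. For each such tie, add weight $1$ to the type $(\theta,\{a,a'\})$ and weight $-1/2$ to both $(\theta,\{a\})$ and $(\theta,\{a'\})$.

We already know that \eqref{F} holds. By Lemma \ref{face}, $v_\theta$ is a strictly decreasing function of $u_\theta$ on $X(a)\cup X(a')$. So the problem is adversarial, and
\[
V(\alpha)=-\frac12\sum_{\text{ties}}\big|v_\theta(\alpha_a)-v_\theta(\alpha_{a'})\big| .
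\]
This is zero exactly when $\alpha$ preserves all the ties. By rigidity, only the identity does so.

(b) Let $P$ be the given problem. Combine it with $G_Z$, multiplying the weights of $G_Z$ by $N$. Identify the fixed message of $P$ with the message $b$ of $G_Z$, whose face is $X(b)$. Each mechanism and best reply gives a pair of payoffs $(y_1,y_2)$, from $G_Z$ and from $P$, and the total is $Ny_1+y_2$.

The mechanisms to which a given pure strategy is a best reply form a polytope. The convex hull of the attainable pairs is therefore a polygon, independent of $N$. For large $N$, every maximiser of $Ny_1+y_2$ on this polygon maximises $y_1$. The optimal equilibrium given by Lemma \ref{restrict} thus plays the identity on $Z$. Its restriction to $P$ is an optimal equilibrium of $P$.
\end{proof}

\begin{lemma}\label{cross}
Let $G$ be an adversarial problem in which every optimal mechanism plays $a$ after message $m$. Suppose $\theta\in\Theta$, $c\in Q_m$ and $(u^\circ,v^\circ)\in\mathbb R^2$ satisfy
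\begin{equation}\label{conflict}
u_\theta(a)<u^\circ\le u_\theta(c),\qquad v^\circ<\min\{v_\theta(a),v_\theta(c)\}.
\end{equation}
Add weight $s$ on a type in state $\theta$ who chooses between $m$ and an outside option that pays $u^\circ$ to him and $v^\circ$ to the principal. For some $s>0$, the resulting problem has no optimal equilibrium.
\end{lemma}

\begin{proof}
Let $V_G$ be the value function of $G$ and $V_G^*$ its maximum. Define the continuous function
\[
C(s)=\max\{V_G(\alpha)+sv_\theta(\alpha_m):u_\theta(\alpha_m)\ge u^\circ\}.
\]
Fix $\hat v$ with $v^\circ<\hat v<\min\{v_\theta(a),v_\theta(c)\}$. We have $C(0)<V_G^*$, and $C(s)-sv_\theta(c)$ is bounded below. So $C(s)=V^*_G+s\hat v$ for some $s>0$.

Suppose there is an optimal equilibrium at this $s$. Its payoff is at least $C(s)$. If the new type used the outside option, optimality would imply that the payoff is unchanged when he always uses it. The payoff would then be at most $V_G^*+sv^\circ<C(s)$. So he sends $m$ with probability one, and the payoff is exactly $C(s)$. But since $G$ is adversarial, deviating to an optimal mechanism of $G$ earns the principal at least $V^*_G+sv_\theta(a)>C(s)$.
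\end{proof}

\begin{proof}[Proof that \eqref{A} is necessary]
Suppose $a$ and $b$ are pinned, with $u_\theta(a)<u_\theta(b)\le x_\theta$ and $v_\theta(a)>v_\theta(b)$. A message fixed at $b$ is an outside option with $(u^\circ,v^\circ)=(u_\theta(b),v_\theta(b))$. Any application of Lemma \ref{cross} to this pair therefore contradicts Lemma \ref{gadget}(b).

First let $a$ be a vertex, so that $\{a\}=Q(\mu)$ for some $\mu\gg0$. Let $G$ have a single unrestricted message with mute weights $\mu$. Take $c$ with $u_\theta(c)=x_\theta$ and $v_\theta(c)=\bar v_\theta$. Then Lemma \ref{cross} applies. Hence \eqref{A} holds whenever its first lottery is an admissible vertex.

In general, let $Z$ be a rigid set containing $a$, and let $c$ be a vertex of $X(a)$ that maximises $v_\theta$ on that face. Then $v_\theta(c)\ge v_\theta(a)>v_\theta(b)$, so the vertex case gives $u_\theta(c)\ge u_\theta(b)$. Now Lemma \ref{cross} applies to $G_Z$. This completes the proof of Theorem \ref{main}.
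\end{proof}

\subsection{Earlier sufficient conditions}

Several earlier conditions have a common form. There are concave functions $f_\theta$ with $v_\theta\le f_\theta\circ u_\theta$ on $X$. In addition, each $b\in X$ has a substitute $b'\in X$ with $u_\theta(b')=u_\theta(b)$ and $v_\theta(b')=f_\theta(u_\theta(b))$ in every state.

In \citet{GR06}, and under the semi-aligned preferences $v_\theta=\nu_\theta u_\theta$ of \citet{BDL23}, take $b'=b$. In \citet{Sher}, $v_\theta$ is a concave transformation of a state-independent $u$, and $b'$ mixes two adjacent actions. In the one-agent case of \citet{BDL19}, $u_\theta=\pm u$ (simple type dependence) and $v_\theta=\nu_\theta u_\theta+\psi$. There $b'$ maximises $\psi$ subject to $u(b')=u(b)$. \citet{VER} also study a principal whose payoff depends only on the agent's payoff and type.

Such preferences satisfy both conditions. On $R$ we have $v_\theta=f_\theta\circ u_\theta$, and $f_\theta$ is nondecreasing up to $x_\theta$. This gives \eqref{A}. For $a\in Q(\mu)$, the concave function
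\[
\sum_{\theta\in O(a)}\mu_\theta w_\theta+\sum_{\theta\notin O(a)}\mu_\theta\, f_\theta\circ u_\theta
\]
coincides near $a$ with $b\mapsto v_\mu(b')$. So $a$ is a local maximiser, hence a global one, which gives \eqref{F}.

Theorem \ref{main} does not contain the many-agent result of \citet{BDL19}. Nor does it contain that of \citet{HKP}, who compare equilibria with deterministic mechanisms on a continuum of rewards. \citet{HKP16} take up randomised rewards for an agent with state-independent preferences.

\section{Stochastic evidence}

In a \emph{stochastic evidence problem} there are finitely many types $(\theta,E)$, each with positive weight, where $E$ is now a non-empty finite subset of $\Delta(M)$. The agent chooses an option in $E$, and the principal sees only the realised message. This is a version of the signal-choice model of \citet{BDL23}. \citet{Silva} shows that imperfect evidence can make commitment valuable. The next result says for which preferences it never does. Let $Y$ be the convex hull of $R$.

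\begin{theorem}\label{stoch}
Under Assumption \ref{nofree}, every stochastic evidence problem has an optimal equilibrium if and only if there are a set $D\subseteq\Theta$ and functions $\tilde v_\theta$ such that:
\begin{enumerate}
\item[(S1)] for $\theta\notin D$, $\tilde v_\theta=v_\theta$, and no $a,b\in Y$ satisfy both $u_\theta(a)<u_\theta(b)$ and $v_\theta(a)>v_\theta(b)$;
\item[(S2)] for $\theta\in D$, $\tilde v_\theta$ is a strictly decreasing affine function of $u_\theta$, and $\tilde v_\theta\ge v_\theta$ on $X$ with equality on $Y$;
\item[(S3)] $\max_X\sum_\theta\mu_\theta\tilde v_\theta=h(\mu)$ for all $\mu\ge0$.
\end{enumerate}
\end{theorem}

By (S1) and (S2), the pairs $(u_\theta(a),v_\theta(a))$, $a\in Y$, lie on a line in each state. Condition (S3) says that dominated actions are not useful as deterrents. The sufficiency part is essentially the result of \citet{BDL23} for semi-aligned preferences. The contribution here is the converse.

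\begin{proof}
Since $R$ is closed, it contains a maximiser of $v_\mu$ for every $\mu\ge0$.

\emph{Sufficiency.} Let $g$ assign an option to each type with $\theta\notin D$. Consider the zero-sum game with payoffs $\tilde v_\theta$ in which the principal chooses $\alpha$, these types follow $g$, and the remaining types minimise. For those remaining types, minimising is the same as best replying. By (S3) and the minimax theorem, the value $J(g)$ of this game is the same whether $\alpha$ ranges over $X^M$ or $Y^M$. Taking $g$ from an optimal mechanism and its principal-preferred pure best reply shows that $\max_gJ(g)\ge V^*$.

Choose $g$ to maximise $J$, and take a maximin strategy $\alpha\in Y^M$. By (S1), each type with $\theta\notin D$ has an option that is best for both players at $\alpha$. Let $g'$ assign these options. In the game for $g'$, $\alpha$ guarantees at least $J(g)\ge J(g')$, so it is maximin there too. Together with a minimax strategy, it forms a saddle point. Since $\tilde v_\theta\ge v_\theta$ with equality on $Y$, this is an equilibrium of the original problem. Its payoff is $J(g)\ge V^*$.

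\emph{Necessity.} Lemma \ref{restrict} holds for stochastic problems, with the same proof. Each admissible vertex is an admissible face, so we may fix one message at each such vertex. Randomising over these messages delivers any given $y\in Y$.

Fix $\theta$, and let $\pi=(u_\theta,v_\theta)$. Any point $o$ in the affine hull of $\pi(Y)$ can serve as an outside option. To see this, take $y,y'\in Y$ and $\epsilon\in(0,1)$ with $\pi(y')=(1-\epsilon)\pi(y)+\epsilon o$. Put weight $s/\epsilon$ on a type with two options. One delivers $y'$. The other sends $m$ with probability $\epsilon$ and delivers $y$ otherwise. His incentives, and the principal's payoff up to a constant, are those of the added type in Lemma \ref{cross}. Applying that lemma to a single unrestricted message with mute types, we conclude that \eqref{conflict} cannot hold when $a$ is an admissible vertex, $c\in X$, and $(u^\circ,v^\circ)$ is in the affine hull of $\pi(Y)$.

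Let $D$ be the set of states in which the players rank some two lotteries of $Y$ in strictly opposite ways. Setting $\tilde v_\theta=v_\theta$ off $D$ gives (S1). Fix $\theta\in D$, and let $a$ be an admissible vertex that minimises $u_\theta$ on $Y$. If the affine hull of $\pi(Y)$ were the plane, \eqref{conflict} would hold for any $c$ with $u_\theta(c)>u_\theta(a)$, taking $u^\circ=u_\theta(c)$ and $v^\circ$ low. So the hull is a line, and its slope is negative. This line defines $\tilde v_\theta$.

Now take $c\in X$. If $u_\theta(c)\le u_\theta(a)$, then $\tilde v_\theta(c)\ge v_\theta(a)=\bar v_\theta\ge v_\theta(c)$. If $u_\theta(c)>u_\theta(a)$ and $v_\theta(c)>\tilde v_\theta(c)$, then $(u^\circ,v^\circ)=(u_\theta(c),\tilde v_\theta(c))$ satisfies \eqref{conflict}, which is impossible. This proves (S2).

By continuity it suffices to prove (S3) for $\mu\gg0$. For $\theta\in D$, pick $y_\theta\in Y$ with $u_\theta(y_\theta)$ in the interior of the interval $u_\theta(Y)$. Pick $\epsilon>0$ so small that $u_\theta((1-\epsilon)y_\theta+\epsilon b)$ stays in this interior for all $b\in X$ and $\theta\in D$. At an unrestricted message $m_0$, put mute weight $\mu_\theta$ on each $\theta\notin D$. For $\theta\in D$, put weight $\mu_\theta/\epsilon$ on a type with two options. The first sends $m_0$ with probability $\epsilon$ and delivers $y_\theta$ otherwise. The second sends an unrestricted message $m_\theta$ of his own.

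The principal can commit to any $b$ after $m_0$, and after each $m_\theta$ to a lottery in $Y$ that leaves the type indifferent. This earns
\[
K+\sum_\theta\mu_\theta\tilde v_\theta(b),\qquad\text{where }K=\frac{1-\epsilon}{\epsilon}\sum_{\theta\in D}\mu_\theta v_\theta(y_\theta).
\]
In equilibrium, a type who sent $m_\theta$ would receive a maximiser of $v_\theta$. By (S2) this gives him at most $\min_Yu_\theta$, which is less than his first option. So no $m_\theta$ is sent, and the principal earns at most $K+h(\mu)$. This gives one inequality in (S3), and $\tilde v_\theta\ge v_\theta$ gives the other.
\end{proof}

\section{Generic and ordered preferences}

I return to deterministic evidence. Say that preferences are in \emph{general position} if Assumption \ref{nofree} holds and, in each state, $u_\theta$ and $v_\theta$ are one-to-one on $A$ and no three of the points $(u_\theta(a),v_\theta(a))$, $a\in A$, are collinear. This is true for almost all preferences, and for almost all those with a state-independent $u$.

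\begin{proposition}\label{generic}
Preferences in general position are commitment-free if and only if \eqref{F} holds and \eqref{A} holds for admissible vertices. In that case:
\begin{enumerate}
\item[(a)] Every evidence problem has an optimal equilibrium in which the principal does not randomise.
\item[(b)] Suppose that in some state the principal's best action is the agent's worst admissible action. Then $R$ is a path of edges of $X$, and each $v_\theta$ is single-peaked along it. Each $u_\theta$ is strictly monotone along the path or ranks its vertices as $v_\theta$ does.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume \eqref{F}. The lotteries with $z_\theta=0$ and $u_\theta\ge x_\theta$ map to the decreasing part of the upper boundary of the polygon $(u_\theta,v_\theta)(X)$. In general position they form a path $\Gamma_\theta$ of edges of $X$, on which $u_\theta$ is one-to-one. By Lemma \ref{face}, $\Gamma_\theta$ contains every admissible lottery that overpays $\theta$. So distinct admissible lotteries never tie above $x_\theta$, and only vertices are pinned. The equivalence now follows from Theorem \ref{main}.

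(a) For a dense set of weights, the proof of sufficiency gives an optimal equilibrium that uses only pinned lotteries, hence only vertices. Limits keep this property.

(b) If $\theta_0$ is the given state, then $R\subseteq\Gamma_{\theta_0}$. The set $R$ is connected, because $Q(\cdot)$ is upper hemicontinuous and convex-valued. Being a union of faces, it is a path.

Let $a_\theta$ be the principal's best action in state $\theta$. Any other vertex of $R$ is the only element of some $Q(\mu)$, $\mu\gg0$. Raising $\mu_\theta$ until a tie first occurs produces a neighbour on the path with a higher $v_\theta$. So $v_\theta$ is single-peaked.

If no vertex of $R$ overpays $\theta$, then \eqref{A} says that $u_\theta$ and $v_\theta$ rank the vertices alike. Suppose some vertex does. By Lemma \ref{face}, each of its neighbours overpays $\theta$ or equals $a_\theta$. Hence all vertices on that side of $a_\theta$ overpay, and $u_\theta$ rises as we move away from $a_\theta$. This cannot happen on both sides, since two admissible lotteries would then tie above $x_\theta$. On the other side, \eqref{A} makes $u_\theta$ fall as we move away from $a_\theta$. So $u_\theta$ is monotone.
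\end{proof}

In general position the characterisation is a finite test. There are finitely many pairs $(Q(\mu),O(a))$. For each, the inequality in \eqref{F} is linear in $\mu$ on a polyhedral cone, so it can be checked by one linear programme per extreme ray.

\citet{GR06} and \citet{Sher} obtain credibility and determinism from a common assumption. Part (a) shows that generically the first property, required for all evidence, implies the second. \citet{KL} find a related generic link for a sender's commitment. Part (b) shows that one state with a full conflict of interest forces an ordinal form of simple type dependence, except in states where the agent shares the principal's ranking.

The last result shows which cardinal restrictions are needed. Call preferences \emph{ordered} if $A=\{1,\dots,n\}$ and the following hold. Each $u_\theta$ is strictly increasing, and $v_\theta(j)\ne v_\theta(j+1)$ for all $\theta$ and $j$. For each non-zero $\mu\ge0$, $v_\mu$ has one maximising action or two adjacent ones, and is strictly increasing before and strictly decreasing after them. This is a finite version of the single-peakedness used by \citet{HKP}. For $f:A\to\mathbb R$ with $f(j)\ne f(j+1)$, define
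\[
N_jf(k)=\frac{f(k)-f(j)}{f(j+1)-f(j)} .
\]

\begin{proposition}\label{ordered}
For ordered preferences, the following are equivalent.
\begin{enumerate}
\item[(i)] Preferences are commitment-free.
\item[(ii)] For all states $H,L$, every problem whose only types of positive weight are $(H,\{m_1\})$ and $(L,\{m_1,m_2\})$ has an optimal equilibrium.
\item[(iii)] Whenever $v_H(j+1)>v_H(j)$ and $v_L(j+1)<v_L(j)$,
\[
N_jv_H(k)\le N_ju_L(k)\le N_jv_L(k)\quad\text{for all }k\in A.
\]
\end{enumerate}
\end{proposition}

Condition (iii) compares risk attitudes around $j$ and $j+1$. The agent whom the principal wants to deter must be no more risk averse than she is about the agent she wants to reward. He must also be at least as risk averse as someone whose utility is her loss from him.

\begin{proof}
Clearly (i) implies (ii). Given $H,L,j$ as in (iii), positive affine transformations let us assume $v_H=N_jv_H$, $u_L=N_ju_L$ and $v_L=-N_jv_L$. Then $v_H+v_L$ is maximised on the edge between $j$ and $j+1$, where it is zero. On that edge $v_H=u_L=-v_L$.

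Suppose (ii) holds, and give both types weight one. If $L$ sent $m_2$ with positive probability in equilibrium, he would receive an action of at most $j$. The reply to $m_1$ would maximise $v_H+rv_L$ for some $r<1$, and so would be at least $j+1$. He would deviate. Hence the types pool, and the equilibrium payoff is zero. By \eqref{star}, $v_H+w_L\le0$ on $X$.

It follows that $w_L=-u_L$ on the edge, and therefore whenever $u_L\in[0,1]$. By concavity, $v_L\le w_L\le-u_L$ everywhere. This is the second inequality in (iii). Next, mix the midpoint of the edge with a small probability of action $k$. At this lottery $0\ge v_H+w_L=v_H-u_L$, so $v_H(k)\le u_L(k)$. This is the first inequality.

Now suppose (iii) holds. Admissible faces are single actions or edges between adjacent actions, so Assumption \ref{nofree} holds. Along the path from $1$ to $n$, $u_\theta$ increases, and $v_\theta$ increases until $u_\theta=x_\theta$. This gives \eqref{A}.

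For a fixed admissible $a$, the inequality in \eqref{F} is linear in $\mu$. So it suffices to check it on the extreme rays of the cone $\{\mu\ge0:a\in Q(\mu)\}$. If $a$ is inside an edge, this cone is cut from the orthant by one equality. If $a$ is an action, it is cut by at most two inequalities, which cannot both bind at $\mu\ne0$. There are therefore two kinds of extreme ray.

The first kind has a single state, in which $a$ is optimal. That state is not overpaid, and the inequality is immediate. The second kind has two states $H$ and $L$ that balance on an edge $\{j,j+1\}$ containing $a$. After normalising they have equal weights, and $H$ is not overpaid. By (iii), $v_L\le-u_L$, and so $w_L\le-u_L$. Then $v_H+w_L\le v_H-u_L\le0=v_\mu(a)$. This proves \eqref{F}, and Theorem \ref{main} gives (i).
\end{proof}

The evidence in (ii) is normal: each type has a message that shows everything he can prove. The proof that (ii) implies (iii) also works if cheap talk is added. Best replies lie on the path from $1$ to $n$, so all messages that $H$ sends lead to the same lottery and can be merged. For ordered preferences, then, (iii) is also necessary when only normal evidence with cheap talk is considered.

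Proposition \ref{ordered} also shows that commitment-free preferences are not a knife-edge case. Take $u_\theta(k)=k$ and strictly concave functions $v_\theta$ with no ties between adjacent actions. The inequalities in (iii) are strict for $k\notin\{j,j+1\}$, and they are identities otherwise. So all nearby preferences are ordered and commitment-free. With at least three actions and two states, almost none of them has simple type dependence or is semi-aligned.

I close with two examples. The first completes an example of Hancart. The second shows that \eqref{A} cannot always be reduced to pure actions.

\begin{example}
In Example 2 of \citet{Hancart} there are three actions and two states, with
\[
u_H=(1,2,3),\quad u_L=(0,1-\epsilon,1),\quad v_H=(2,4,5),\quad v_L=(1,-1+3\epsilon,-1).
\]
He shows that commitment can be valuable when $\epsilon\in(2/9,1/3)$. These preferences are ordered for all $\epsilon\in(2/9,2/3)$, and condition (iii) reads
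\[
\frac32\le\frac1{1-\epsilon}\le\frac2{2-3\epsilon},\qquad
-2\le-\frac{1-\epsilon}{\epsilon}\le-\frac{2-3\epsilon}{3\epsilon}.
\]
In this range it holds if and only if $\epsilon\ge1/3$. His bound of $1/3$ is therefore exact. For every $\epsilon\in[1/3,2/3)$, commitment has no value under any prior and any deterministic evidence structure. Yet $u_H$ and $u_L$ represent the same preference over lotteries only at $\epsilon=1/2$.
\end{example}

\begin{example}
Let $A=\{0,1,2,3\}$ and $\Theta=\{1,2,3\}$. Let $u_\theta(k)=k$ in every state, and
\[
v_1=(0,-1,-2,-3),\qquad v_2=(0,9,11,12),\qquad v_3=(0,1,2,9).
\]
Assumption \ref{nofree} holds because $u_\theta=-v_1$. Only state $1$ can be overpaid and $z_1=0$, so \eqref{F} holds. Condition \eqref{A} holds for pure actions, since $v_2$ and $v_3$ are increasing.

The edge $\{1,2\}$ is $Q(21,10,1)$ and the edge $\{0,3\}$ is $Q(13,1,3)$, so both are admissible. Let $a$ put probability $2/3$ on action $0$ and $1/3$ on action $3$. It is the only point of its edge that ties with action $1$, and both overpay state $1$. So $a$ is pinned. In state $3$ the agent prefers action $2$ to $a$, and neither overpays him. But $v_3(a)=3>2=v_3(2)$. Thus \eqref{A} fails, and commitment is valuable in some evidence problem.
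\end{example}

\end{document}
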